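\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[Th]{Remark}
\numberwithin{equation}{section}

\newcommand{\fc}{\mathcal{F}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wV}{\widehat{V}}

\title{\textsc{Sequential Testing of Many Hypotheses with Signal Control:\\ Exact Solutions for Revocable Decisions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
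One of $n$ hypotheses determines the drift of a Wiener process. An observer controls the signal that each hypothesis would produce, as well as its intensity, and may declare a hypothesis and later withdraw the declaration. We solve this Bayesian problem explicitly, for every $n$ and every prior, in two models: scanning one hypothesis at a time, and free design of amplitude-limited signals in dimension at least two. The cost of intensity is any nonnegative measurable function satisfying two nondegeneracy conditions. We assume that a wrong declaration costs at least twice as much per unit of time as indecision, and that the fee for declaring does not exceed an explicit bound. The value is that of the two-hypothesis problem plus an explicit function of the prior. The optimal signals do not depend on the costs: one follows the leader in the first model, and closes a triangle at the posterior median in the second. For every $\eps\le 1/2$, and every prior with no mass above $1-\eps$, the same rules exactly minimize the expected last time at which the true hypothesis has posterior probability at most $1-\eps$. For an irrevocable decision with error probability $\eps$ we do not obtain an exact solution, but the rules are optimal up to additive errors $O(\eps n)$ and $O(\eps\ln n)$, respectively, uniformly over these priors.
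\end{abstract}

\section{Introduction}

Suppose that exactly one of $n$ hypotheses is true, and let $\theta\in\{1,\dots,n\}$ be its index. An observer learns about $\theta$ from the process
\begin{equation}\label{eq:obs}
X(t)=\int_0^t u(s)\,e_\theta(s)\,ds+W(t),\qquad 0\le t<\infty,
\end{equation}
where $W(\cdot)$ is a standard Brownian motion. The observer selects the \emph{intensity} $u(\cdot)$ and also the \emph{signals} $e_1(\cdot),\dots,e_n(\cdot)$ that the hypotheses would produce. With two hypotheses there is only one pair to separate, so only the intensity matters. This is the problem solved by Campbell, Gaitsgori and Groenewald \cite{CGG}. With three or more, the observer must also decide at each moment which hypotheses to separate. The state becomes $(n-1)$-dimensional and the Bellman equation fully nonlinear, and most of what is known is asymptotic.

We show that the problem has an explicit solution for all $n$ when decisions can be revoked. We treat two classical families of signals. In \emph{scanning}, one hypothesis is probed at a time. In \emph{design}, the signals are arbitrary vectors of length at most $1/2$ in a space of dimension at least two. The observer pays $\varphi(u)$ per unit of time for intensity, $c$ per unit of time while undecided, $c/\eps$ per unit of time while a wrong declaration stands, and a fee $k$ for each declaration. For $\eps\le1/2$, for $k$ at most an explicit number $k^*$, and under two nondegeneracy conditions on $\varphi\ge0$, the least expected cost is
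\begin{equation}\label{eq:intro}
V(\pi)=f\big(\max\{\pi_1,\dots,\pi_n,\tfrac12\}\big)+M\,G(\pi),
\qquad M=\inf_u\frac{\varphi(u)+c}{u^2}.
\end{equation}
Here $\pi$ is the prior, $f$ is the value function for two hypotheses, and $M$ is the constant found in \cite{CGG}. The function $G$ is explicit and involves none of the costs. In the design model it equals $8(H(\pi)-\ln 2)$ whenever no hypothesis has prior probability above $1/2$, where $H$ is Shannon's entropy.

The optimal signals do not involve the costs either. In scanning, the observer probes the most probable hypothesis. In design, the observer forms three groups, consisting of the posterior median and the hypotheses on either side of it, and points their signals along the sides of a triangle whose side lengths are the three group probabilities. Once a hypothesis holds a majority, the triangle is flat and that hypothesis is tested against all the others.

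Two further results concern criteria with no declarations to revoke. Let $L_\eps$ be the last time at which the true hypothesis has posterior probability at most $1-\eps$. The same rules minimize $\ex[L_\eps]$ for every $\eps\le1/2$ and every prior with no mass above $1-\eps$. For a uniform prior and unit intensity, the minima are
\begin{equation}\label{eq:unif}
2n+2\ln\frac{(n-1)(1-\eps)}{\eps}\quad\text{(scanning)},\qquad
8\ln\frac n2+2\ln\frac{1-\eps}{\eps}+4\quad\text{(design)}.
\end{equation}
For the classical problem of one irrevocable decision with error probability $\eps$, our method does not give the exact optimum. It determines the optimum within an explicit error that vanishes linearly in $\eps$, uniformly over the same priors.

The proofs are by verification. The main step is to find, in each model, a function $G$ that measures the information still needed beyond that of a two-hypothesis test, and to bound the rate at which any signal can decrease it.

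Section \ref{sec:model} sets up the problem. Section \ref{sec:prelim} constructs $G$ and the optimal signals, and Section \ref{sec:main} states and proves the main theorem. Section \ref{sec:disc} derives frequentist consequences and treats scalar yes/no signals.

\subsection{Related work}

Sequential testing of a Brownian drift goes back to Shiryaev \cite{Shi}. Control of the intensity was added by Ekstr\"om and Karatzas \cite{EK} for estimation and in \cite{CGG} for binary testing. The latter paper asks how much generality in the prior is compatible with general costs. We take from it the idea of pricing intensity by its cost per unit of $u^2$. Revocable decisions between two drifts, without control, were studied by Zhitlukhin \cite{Zhi}. Our running loss is Chow's loss for classification with a reject option \cite{Chow}, and last exit times were used to compare estimators by Hjort and Fenstad \cite{HF}. The choice among experiments for many hypotheses is Chernoff's problem \cite{Che}. His asymptotic theory was refined by Keener \cite{Kee} and by Lalley and Lorden \cite{LL}.

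The scanning model and the follow-the-leader rule are due to Posner and Rumsey \cite{PR} and Zigangirov \cite{Zig}. They considered the \emph{first} time at which some posterior probability reaches $1-\eps$, and computed its mean under this rule for a uniform prior. Ernst, Rogers and Zhou \cite{ERZ} found non-uniform priors for which the rule does not minimize that mean. Two recent preprints return to scanning, one for three hypotheses and a fixed horizon \cite{Fixed} and one on the optimality of following the leader \cite{Yes}. Our exact results concern revocable decisions and last passage times. We claim no priority for scanning with a single terminal decision.

The design model is the peak-limited Gaussian channel with feedback, studied by Turin \cite{Tur} for two messages and by Schalkwijk and Barron \cite{SB} for many. The division into a search phase and a confirmation phase comes from \cite{SB} and from Burnashev \cite{Bur}, whose converse tracks the posterior entropy. The drift of the entropy in white noise is classical \cite{KZZ}. Signaling around the posterior median is due to Horstein \cite{Hor}, and Burnashev and Zigangirov \cite{BZ} handled an atom at the median by randomization. Nearly balanced partitions, with a change of phase at posterior probability $1/2$, were analyzed for binary channels in \cite{NJW,YPAW}. Recently Yavas \cite{Yav} determined the second-order term for discrete channels with finite Burnashev exponent, and the exact optimum for the erasure channel. We know of no earlier exact optimum in the design model for an arbitrary number of hypotheses and an arbitrary prior.

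\section{Model}\label{sec:model}

\subsection{Weak formulation}

Fix $n\ge2$ and let $\cs$ be the set of probability vectors in $\mathbb{R}^n$ with positive entries. Hypotheses of probability zero can simply be deleted. For $\pi\in\cs$ we write throughout
\[
p=\max_i\pi_i,\qquad q=1-p,\qquad \bar p=p\vee\tfrac12,
\]
and call $i$ a \emph{leader} if $\pi_i=p$. The admissible signal configurations $e=(e_1,\dots,e_n)$ are given by one of two models.
\begin{itemize}
\item[\textbf{(S)}] \emph{Scanning.} The observation is scalar, and $e_j=\one_{\{j=i\}}$ for some $i$, the hypothesis being probed.
\item[\textbf{(D)}] \emph{Design.} The observation takes values in $\mathbb{R}^r$ for a fixed $r\ge2$, and $|e_j|\le1/2$ for all $j$.
\end{itemize}
In both models the largest distance between two signals is $1$, which is the normalization of \cite{CGG}.

Let $\cu\subseteq(0,\infty)$ be a nonempty Borel set. A \emph{policy} with prior $\pi$ consists of a probability space carrying a random variable $\theta$ with law $\pi$, a filtration $(\fc(t))$ satisfying the usual conditions, an adapted process $X$, and progressively measurable processes $u$, $e$ and $d$. Here $u$ takes values in $\cu$ and is locally square integrable, $e$ takes admissible values, and $d$ takes values in $\{0,1,\dots,n\}$. We require that the process $W$ in \eqref{eq:obs} be a Brownian motion for the filtration $(\fc(t)\vee\sigma(\theta))$, and that Bayes' formula hold:
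\begin{equation}\label{eq:bayes}
\Pi_i(t)\coloneqq\pr(\theta=i\mid\fc(t))\ \propto\ \pi_i\exp\Big(\int_0^t u\,e_i\cdot dX-\frac12\int_0^tu^2|e_i|^2\,ds\Big).
\end{equation}
Formula \eqref{eq:bayes} is automatic when the filtration is generated by $X$; see \cite[Chapter 7]{LS}. In general, it says that any additional randomness carries no information about $\theta$. All these requirements are preserved when $\pr$ is reweighted by $\pi'_\theta/\pi_\theta$, so a policy can be run under any other prior $\pi'\in\cs$.

The value $d(t)=0$ means that the observer is undecided, and $d(t)=i$ means that hypothesis $i$ stands declared. We set $d(0-)=0$ and let $N(t)$ count the changes of $d$ to a nonzero value during $[0,t]$. Given a measurable function $\varphi:\cu\to[0,\infty)$ and constants $c>0$, $k\ge0$ and $\eps\in(0,1/2]$, the expected cost of a policy is
\begin{equation}\label{eq:cost}
J=\ex\Big[\int_0^\infty\Big(\varphi(u(t))+c\,\one_{\{d(t)=0\}}+\frac c\eps\,\one_{\{d(t)\notin\{0,\theta\}\}}\Big)dt+kN(\infty)\Big].
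\end{equation}
If $k>0$, we require $d$ to be right-continuous with finitely many changes on bounded intervals. If $k=0$, terms containing $N$ are omitted. We write $V(\pi)$ for the infimum of $J$.

\subsection{Reformulation in terms of posterior probabilities}

Put $\bar e=\sum_i\Pi_ie_i$. The innovation $B=X-\int_0^\cdot u\bar e\,ds$ is an $(\fc(t))$-Brownian motion, and It\^o's rule applied to \eqref{eq:bayes} gives
\begin{equation}\label{eq:sde}
d\Pi_i=u\,\Pi_i\,(e_i-\bar e)\cdot dB,\qquad i=1,\dots,n.
\end{equation}
The process $\Pi$ stays in $\cs$ at finite times. Its generator is $u^2\ca^e$, where
\[
\ca^eF(\pi)=\frac12\sum_{i,j}\pi_i\pi_j\,(e_i-\bar e)\cdot(e_j-\bar e)\,\partial_{ij}F(\pi).
\]
We define the price of one unit of $\int u^2dt$ by
\begin{equation}\label{eq:m}
m(x)\coloneqq\inf_{u\in\cu}\frac{\varphi(u)+c(1-x)/\eps}{u^2},\quad 0\le x\le1,
\qquad M\coloneqq m(1-\eps)=\inf_{u\in\cu}\frac{\varphi(u)+c}{u^2},
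\end{equation}
and set $m_0(\pi)=M$ and $m_i(\pi)=m(\pi_i)$ for $i\ge1$. Conditioning the integrand of \eqref{eq:cost} on $\fc(t)$ yields
\begin{equation}\label{eq:reduced}
J\ \ge\ \ex\Big[\int_0^\infty u^2(t)\,m_{d(t)}(\Pi(t))\,dt+kN(\infty)\Big].
\end{equation}
The two nondegeneracy conditions are:
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item\label{A1} $M>0$.
\item\label{A2} $\int_{1/2}^1 m(x)(1-x)^{-1}\,dx<\infty$.
\end{enumerate}
The first says that information is not free. The second says that perpetual monitoring is affordable, and it is necessary for $V$ to be finite (Remark \ref{rem:dini}). It holds if $\varphi$ vanishes at some point of $\cu$, or if $\cu=(0,\infty)$ and $\varphi(u)=u^\alpha$ with $\alpha>2$. The function $m$ is nonnegative, concave and nonincreasing. Hence
\begin{equation}\label{eq:mlow}
m(x)\ \ge\ M\min\{1,(1-x)/\eps\}\ \ge\ 2M(1-x),\qquad \tfrac12\le x\le1,
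\end{equation}
and \ref{A2} forces $m(1-)=0$.

\section{Preliminary Analysis}\label{sec:prelim}

Let $V_j$ denote the value when the current decision is $j$. We expect these functions to satisfy
\begin{enumerate}[label=\textbf{(\roman*)}]
\item\label{vi1} $-\ca^eV_j\le m_j$ for all admissible $e$ and all $j\ge0$;
\item\label{vi2} $V_j\le V_0$ and $V_j\le V_i+k$ for all $j\ge0$ and $i\ge1$,
\end{enumerate}
with equality along an optimal policy.

Suppose that one hypothesis, say the first, has probability $p>1/2$. Define
\begin{equation}\label{eq:sigma}
z=\frac1q\sum_{i\ne1}\pi_ie_i,\qquad \sigma=|e_1-z|\in[0,1].
\end{equation}
Then $e_1-\bar e=q(e_1-z)$, so for a function $\chi$ of the leading probability alone,
\begin{equation}\label{eq:gen1}
\ca^e[\chi(p)]=\tfrac12\,\sigma^2p^2q^2\chi''(p).
\end{equation}
Testing the leader against all the others gives $\sigma=1$ and freezes the relative probabilities of the others. We guess that this is optimal, and that the value is then a function of $p$ plus a term that is harmonic for this test. That term is the function $G$, which we now define.

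We will use the following functions, the last of which appears in \cite{Shi,CGG}:
\[
H(\pi)=-\sum_i\pi_i\ln\pi_i,\qquad h(x)=H(x,1-x),\qquad \Psi(x)=(1-2x)\ln\frac{x}{1-x}.
\]
Note that $\Psi(1/2)=\Psi'(1/2)=h'(1/2)=0$ and $\Psi''(x)=-x^{-2}(1-x)^{-2}$.

\paragraph{Scanning.} Put $\gamma(x)=x-1+\ln x$ and $\rho(y)=\sum_i(\pi_i\wedge y)-y$, and define
\begin{equation}\label{eq:GS}
G(\pi)=2\sum_{j=1}^n\int_0^{\pi_j\wedge q}\gamma\Big(\frac{\rho(y)}{y}\Big)dy,\qquad g_n=4\gamma(n-1).
\end{equation}
The rule $e^*$ is \emph{follow the leader}: probe a hypothesis of largest posterior probability.

Formula \eqref{eq:GS} is suggested by the description of such rules through running minima, familiar from bandit theory \cite{Man}. If $\theta=j$, the unnormalized weight of $j$ in \eqref{eq:bayes} sinks to a minimum $y$, which is uniform on $(0,\pi_j)$. The rule drives each other weight down to $\pi_i\wedge y$ and then stays with $j$. Adding the mean durations of these stages leads to \eqref{eq:GS}. The proofs do not use this heuristic.

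\paragraph{Design.} Define
\begin{equation}\label{eq:GD}
G(\pi)=8\big(H(\pi)-h(\bar p)\big),\qquad g_n=8\ln(n-1).
\end{equation}
The rule $e^*$ is the \emph{median triangle}. All its signals have length $1/2$ and lie in a fixed plane. Let $j$ be the least index with $\pi_1+\dots+\pi_j\ge1/2$. If $\pi_j\ge1/2$, take $e_i=-e_j$ for all $i\ne j$. Otherwise the three numbers
\[
\sum_{i<j}\pi_i,\qquad \pi_j,\qquad \sum_{i>j}\pi_i
\]
lie in $(0,1/2]$ and sum to one, so they are the side lengths of a possibly flat triangle. Traverse it counterclockwise in this order, and give each of the three groups of hypotheses the direction of its side. In both cases, rotate the configuration so that $e_1$ has a fixed direction. By construction, $\bar e=0$ when $p\le1/2$. When $p>1/2$, the leader is the median, and its signal is opposite to all the others.

\medskip
Every function to which we apply It\^o's rule will have the form $F_0(\pi)+\sum_i\chi_i(\pi_i)$, where $F_0$ is of class $C^2$, and each $\chi_i$ vanishes on $(0,1/2]$ and has a locally Lipschitz derivative on $(0,1)$. The rule applies to each summand, with any locally bounded Borel version of $\chi_i''$; see \cite[Problem 3.7.3]{KS}. We always take $\chi_i''=0$ on $(0,1/2]$. If $\chi'$ is locally Lipschitz on $[1/2,1)$ and $\chi'(1/2)=0$, then $\chi(\bar p)$ has this form, because at most one $\pi_i$ exceeds $1/2$.

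\begin{Lem}\label{lem:G}
In both models $G$ has the form just described, and $0\le G\le g_nq$. For every admissible configuration $e$,
\begin{equation}\label{eq:key}
-\ca^eG(\pi)\le
\begin{cases}
1,& p\le1/2,\\
2q(1-\sigma^2),& p>1/2.
\end{cases}
\end{equation}
For $e=e^*(\pi)$ equality holds, and $\sigma=1$ whenever $p>1/2$.
\end{Lem}

\begin{proof}
The assertions about $G$ are invariant under relabeling, so we take hypothesis $1$ to be a leader.

\underline{Design.} The form of $G$ is clear. If $p>1/2$ then $H(\pi)\ge h(p)$, and otherwise $H(\pi)\ge\ln(1/p)\ge\ln2$. Thus $G\ge0$. Fano's inequality $H(\pi)\le h(p)+q\ln(n-1)$ gives $G\le g_nq$.

For $p\le1/2$ we have
\[
-\ca^eG=4\sum_i\pi_i|e_i-\bar e|^2=4\sum_i\pi_i|e_i|^2-4|\bar e|^2\le1,
\]
with equality for $e^*$. For $p>1/2$, use the decomposition
$\sum_i\pi_i|e_i-\bar e|^2=pq\sigma^2+\sum_{i\ne1}\pi_i|e_i-z|^2$.
By \eqref{eq:gen1}, the term $-8h(p)$ in $G$ cancels the contribution of $pq\sigma^2$. With $x=2|z|\le1$, we obtain
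\[
-\ca^eG=4\sum_{i\ne1}\pi_i|e_i-z|^2\le q(1-x^2).
\]
Since $\sigma\le(1+x)/2$, we have $2(1-\sigma^2)-(1-x^2)\ge(1-x)^2/2\ge0$. This proves \eqref{eq:key}. For $e^*$ we have $\sigma=1$, and both sides vanish.

\underline{Scanning.} For $0<y\le p$ we have $\rho(y)=\sum_{i\ne1}(\pi_i\wedge y)>0$. If also $y\le q$, then $1\le\rho(y)/y\le n-1$. Since $\sum_j(\pi_j\wedge q)\le2q$, it follows that $0\le G\le g_nq$.

Let $\nu(y)=\#\{j:\pi_j>y\}$ and
\[
U(\pi)=2\sum_j\int_0^{\pi_j}\gamma\Big(\frac{\rho(y)}y\Big)dy .
\]
If $p\le1/2$ then $U=G$. If $p>1/2$, then $\nu=1$ and $\rho=q$ on $(q,p)$, and
\[
\int_q^p\gamma(q/y)\,dy=\big[q\ln y+y\ln(q/y)\big]_q^p=\Psi(p).
\]
In both cases, therefore, $G=U-2\Psi(\bar p)$.

The formula for $U$ makes sense on all of $(0,\infty)^n$, where it defines a function homogeneous of degree one. This function is smooth where the coordinates are distinct. There $\partial\rho(y)/\partial\pi_i=\one_{\{y>\pi_i\}}$, and so
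\[
\tfrac12\partial_iU=\gamma\Big(\frac{\rho(\pi_i)}{\pi_i}\Big)+\int_{\pi_i}^p\nu(y)\Big(\frac1y+\frac1{\rho(y)}\Big)dy .
\]
The total derivative of $\rho(\pi_i)=\sum_{j\ne i}(\pi_j\wedge\pi_i)$ with respect to $\pi_i$ is $\nu(\pi_i)$. When we differentiate again, the terms containing $\nu(\pi_i)$ cancel, leaving
\begin{align*}
\tfrac12\partial_{ii}U&=-\frac{\rho(\pi_i)+\pi_i}{\pi_i^2}-\int_{\pi_i}^p\frac{\nu(y)}{\rho(y)^2}\,dy,\\
\tfrac12\partial_{ij}U&=\frac1{\pi_i\vee\pi_j}+\frac1{\rho(\pi_i\vee\pi_j)}-\int_{\pi_i\vee\pi_j}^p\frac{\nu(y)}{\rho(y)^2}\,dy,\qquad i\ne j .
\end{align*}
The function $U$ and all these expressions are continuous across the hyperplanes $\{\pi_i=\pi_j\}$. Hence $U$ is of class $C^2$, and $G$ has the required form.

Suppose that $e$ probes hypothesis $i$. Homogeneity gives $\sum_j\pi_j\partial_{lj}U=0$ for every $l$, so $\ca^eU=\frac12\pi_i^2\partial_{ii}U$. Since $\rho(\pi_i)+\pi_i=1-\int_{\pi_i}^p\nu(y)\,dy$, we arrive at
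\begin{equation}\label{eq:scan}
-\ca^eU=1-\int_{\pi_i}^p\nu(y)\Big(1-\frac{\pi_i^2}{\rho(y)^2}\Big)dy .
\end{equation}
The integral is zero if $i$ is a leader. Otherwise its integrand is nonnegative, because $\rho(y)\ge\pi_i$ on $(\pi_i,p)$. This settles the case $p\le1/2$.

Let $p>1/2$, so that $-\ca^eG=-\ca^eU-\sigma^2$ by \eqref{eq:gen1}. If $i=1$, then $\sigma=1$ and both sides of \eqref{eq:key} vanish. If $i\ne1$, then $\sigma=\pi_i/q$. Keeping only the interval $(q,p)$ in \eqref{eq:scan}, we get
\[
-\ca^eG\le1-(p-q)(1-\sigma^2)-\sigma^2=2q(1-\sigma^2).\qedhere
\]
\end{proof}

The next lemma, proved in Appendix \ref{app:exist}, says that the two rules can be implemented.

\begin{Lem}\label{lem:exist}
In both models and for every $\pi\in\cs$, there is a policy with $u\equiv1$ (taking $\cu=\{1\}$) such that, almost surely, $e(t)=e^*(\Pi(t))$ for almost every $t$ and $\Pi_\theta(t)\to1$.
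\end{Lem}

It remains to construct the one-dimensional part of the solution, under \ref{A1} and \ref{A2}. Put
\[
K(x)=\int_x^{1-\eps}\frac{2(m(y)-M)}{y^2(1-y)^2}\,dy,\quad \tfrac12\le x<1,
\qquad k^*=\int_{1/2}^1\big(K(\tfrac12)-K(x)\big)^+dx .
\]
The function $K$ is nonincreasing up to the point $1-\eps$, where it vanishes. After that point it is nondecreasing and tends to infinity. So for each $k\in(0,k^*]$ there is a unique $s\in(0,K(1/2)]$ such that
\[
\int_{1/2}^1(s-K(x))^+dx=k,
\]
and $\{K<s\}$ is an interval $(a,b)$ with $1/2\le a<1-\eps<b<1$. For $k=0$ we set $s=0$ and $a=b=1-\eps$. We have $k^*>0$ whenever $\eps<1/2$ and the infimum defining $m(1/2)$ is attained.

Finally, for $t\in\{a,b\}$ let $\kappa_t(x)=M\one_{\{x\le t\}}+m(x)\one_{\{x>t\}}$, and define
\begin{equation}\label{eq:f}
f(x)=k+\int_{1/2}^1\frac{2\kappa_b(y)\,\big(1-(x\vee y)\big)}{y^2(1-y)^2}\,dy,\qquad \tfrac12\le x\le1 .
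\end{equation}
By \ref{A2}, $f$ is finite and continuous. It is nonincreasing, with $f(1)=k$, $f'(1/2)=0$ and $f''(x)=-2\kappa_b(x)x^{-2}(1-x)^{-2}$.

\section{Main Results}\label{sec:main}

\begin{Th}\label{thm:main}
Consider model \textup{(S)} or \textup{(D)}, with $G$, $g_n$ and $e^*$ as in Section \ref{sec:prelim}. Let $n\ge2$, $\pi\in\cs$ and $\eps\in(0,1/2]$, and assume \ref{A1}.
\begin{enumerate}
\item[(1)] \textup{Revocable decisions.} If \ref{A2} holds and $0\le k\le k^*$, then
\[
V(\pi)=f(\bar p)+M\,G(\pi).
\]
If moreover the infimum defining $m(x)$ is attained at some $v(x)$ for each $x\in[1/2,1)$, then the following policy is optimal.
\begin{itemize}
\item Use the signals $e^*(\Pi(t))$.
\item Declare hypothesis $i$ as soon as $\Pi_i\ge b$, and withdraw it as soon as $\Pi_i\le a$. When $k=0$, take $d(t)=i$ exactly when $\Pi_i(t)>1-\eps$.
\item Use the constant intensity $v(1-\eps)$ while undecided, and $v(\Pi_i(t))$ while $i$ stands declared.
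\end{itemize}

\item[(2)] \textup{Last passage.} Let $L_\eps=\sup\{t\ge0:\Pi_\theta(t)\le1-\eps\}$. If $p\le1-\eps$, then
\[
\inf\ \ex\Big[\int_0^{L_\eps}\big(\varphi(u(t))+c\big)dt\Big]
=M\Big(G(\pi)+2\Psi(\bar p)+2\ln\frac{1-\eps}\eps+4\Big),
\]
where the infimum is over all policies. If the infimum defining $M$ is attained at $u^*$, then the signals $e^*$ with constant intensity $u^*$ are optimal.

\item[(3)] \textup{An irrevocable decision.} Let $C(\pi,\eps)$ be the infimum of $\ex\int_0^\tau(\varphi(u)+c)\,dt$ over all policies, finite stopping times $\tau$, and $\fc(\tau)$-measurable decisions $\hat\theta$ with $\pr(\hat\theta\ne\theta)\le\eps$. If $p\le1-\eps$, then
\[
\overline C-Mg_n\eps\ \le\ C(\pi,\eps)\ \le\ \overline C,\qquad
\overline C\coloneqq M\big(G(\pi)+2\Psi(\bar p)-2\Psi(\eps)\big).
\]
If $u^*$ exists, then using $e^*$ and $u^*$ until some $\Pi_i$ reaches $1-\eps$ costs at most $\overline C$.
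\end{enumerate}
\end{Th}

For $n=2$ we have $G\equiv0$ in both models, so $f$ is the value function for two hypotheses, as claimed in \eqref{eq:intro}. All three parts rest on the following consequence of Lemma \ref{lem:G}.

\begin{Prop}\label{prop:core}
Let $\kappa$ be a bounded Borel function on $(0,1)$, with $\kappa=M$ on $(0,1/2]$ and $\kappa(x)\ge2M(1-x)$ on $(1/2,1)$. Let $\chi$ be a function on $[1/2,1)$ with
$\chi'(x)=-\int_{1/2}^x2\kappa(y)y^{-2}(1-y)^{-2}dy$.
Then $F=\chi(\bar p)+MG$ satisfies
\[
-\ca^eF(\pi)\le\kappa(p)
\]
for all admissible $e$, with equality for $e=e^*(\pi)$.
\end{Prop}

\begin{proof}
For $p\le1/2$ this is the first case of \eqref{eq:key}. For $p>1/2$, \eqref{eq:gen1} and \eqref{eq:key} give
\[
-\ca^eF\le\sigma^2\kappa(p)+(1-\sigma^2)\,2Mq\le\kappa(p),
\]
and both inequalities are equalities for $e^*$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

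\begin{proof}
\underline{Part (1), the variational inequalities.} Let $\Delta(x)=\int_{1/2}^{x\vee1/2}(s-K(y))^+dy$. This function is nondecreasing and has a Lipschitz derivative. It vanishes for $x\le a$ and equals $k$ for $x\ge b$, and
\[
\Delta''(x)=\frac{2(\kappa_a(x)-\kappa_b(x))}{x^2(1-x)^2}.
\]
Define
\[
\wV_0(\pi)=f(\bar p)+MG(\pi),\qquad \wV_i(\pi)=\wV_0(\pi)-\Delta(\pi_i),\quad i\ge1 .
\]
These functions are bounded and nonnegative, and they satisfy \ref{vi2} because $0\le\Delta\le k$.

By \eqref{eq:mlow}, Proposition \ref{prop:core} applies to the pairs $(\kappa_b,f)$ and $(\kappa_a,f-\Delta)$. Since $a\le1-\eps\le b$ and $m$ is nonincreasing, it gives
\begin{align*}
-\ca^e\wV_0&\le\kappa_b(p)\le M &&\text{on }\cs,\\
-\ca^e\wV_i&\le\kappa_b(p)\le M\le m(\pi_i) &&\text{on }\{\pi_i\le a\},\\
-\ca^e\wV_i&\le\kappa_a(p)=m(\pi_i) &&\text{on }\{\pi_i>a\}.
\end{align*}
Thus \ref{vi1} holds. It is an equality for $e=e^*$ if $j=0$ and $p\le b$, or if $j\ge1$ and $\pi_j>a$.

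\underline{Part (1), the lower bound.} Take any policy with $J<\infty$, and put
\begin{equation}\label{eq:Z}
Z(t)=\wV_{d(t)}(\Pi(t))+\int_0^tu^2\,m_{d}(\Pi)\,dt'+kN(t),\qquad Z(0-)=\wV_0(\pi).
\end{equation}
By \ref{vi1} the drift of $Z$ is nonnegative, and by \ref{vi2} so are its jumps. (If $k=0$, all the $\wV_j$ coincide and there are no jumps.) Hence $Z$ is a local submartingale. By \eqref{eq:reduced} it is dominated by an integrable random variable, so $\ex[Z(t)]\ge\wV_0(\pi)$ for all $t$.

Given $\fc(t)$, the expected running cost is at least $c(1-\max_i\Pi_i(t))$. Since $J<\infty$, the bounded martingale $\Pi$ must converge to a vertex of the simplex. Its limit is the conditional law of $\theta$ given $\fc(\infty)$, so $\Pi_\theta(t)\to1$. If $k>0$, then $d$ is eventually constant, and its final value must be $\theta$. Since $0\le G\le g_nq$ and $f(1)=\Delta(1)=k$, we get $\wV_{d(t)}(\Pi(t))\to0$ for every $k\in[0,k^*]$. Letting $t\to\infty$ and using \eqref{eq:reduced}, we obtain $J\ge\wV_0(\pi)$.

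\underline{Part (1), the upper bound.} Take the unit-intensity policy of Lemma \ref{lem:exist}, with the declaration rule of the theorem. If $k>0$, then $a<b$ and $\Pi$ is continuous, so $d$ changes finitely often on bounded intervals. Now $Z$ has neither drift nor jumps. It is a nonnegative local martingale, and therefore
\begin{equation}\label{eq:upper}
\ex\Big[\int_0^\infty m_{d(t)}(\Pi(t))\,dt+kN(\infty)\Big]\le\wV_0(\pi).
\end{equation}

Fix $\delta>0$. We choose a Borel function $v:[1/2,1)\to\cu$ such that
\begin{equation}\label{eq:v}
\frac{\varphi(v(x))+c(1-x)/\eps}{v(x)^2}\le(1+\delta)\,m(x).
\end{equation}
Since $m$ is positive and continuous on $[1/2,1)$, we can take $v$ to have finitely many values on each compact subinterval. It is also bounded near $1$, because $M-c/v(x)^2\le(1+\delta)m(x)\to0$. If minimizers exist, we use them and take $\delta=0$. Any selection of minimizers is nonincreasing, as one sees by adding the optimality inequalities at two points. In either case $v$ is bounded, and it is bounded away from zero on compact subintervals.

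Let $w(t)=v(1-\eps)$ if $d(t)=0$, and $w(t)=v(\Pi_{d(t)}(t))$ otherwise. The clock $t\mapsto\int_0^tw^{-2}dt'$ is finite, strictly increasing and unbounded. Let $T$ be its inverse. Time-change the filtration and the processes $\Pi,e,d$ by $T$, take $w\circ T$ as the intensity, and take $\int_0^{T(\cdot)}w^{-1}dX$ as the observation. By L\'evy's characterization, this is again a policy, and it satisfies \eqref{eq:obs} and \eqref{eq:bayes}. By \eqref{eq:v} and \eqref{eq:upper}, its cost is at most $(1+\delta)\wV_0(\pi)$. This proves (1).

\underline{Part (2).} If a policy has finite cost, then $L_\eps<\infty$ almost surely. Then $\theta$ is the hypothesis that eventually holds a strict majority. It is therefore $\fc(\infty)$-measurable, and $\Pi_\theta(t)\to1$. So it suffices to consider policies with $\Pi_\theta(t)\to1$. For these we claim that
\begin{equation}\label{eq:azema}
\pr(L_\eps\ge t\mid\fc(t))=\ell\big(\max_i\Pi_i(t)\big),\qquad \ell(x)\coloneqq\min\{1,(1-x)/\eps\}.
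\end{equation}
This is clear if all $\Pi_i(t)\le1-\eps$. Suppose that $\Pi_i(t)>1-\eps$. Then $L_\eps\ge t$ exactly when $\Pi_i$ later returns to $1-\eps$: this is the definition if $\theta=i$, and both events occur if $\theta\ne i$. The martingale $\Pi_i$ either returns to $1-\eps$ or tends to $1$, so the return has conditional probability $(1-\Pi_i(t))/\eps$. This proves \eqref{eq:azema}.

The cost is therefore $\ex\int_0^\infty(\varphi(u)+c)\,\ell(\max_i\Pi_i)\,dt$. Apply Proposition \ref{prop:core} with $\kappa=M\ell$ and $\chi(1-)=0$. The resulting function $F$ is bounded and nonnegative, and $F(\Pi(t))\to0$. As in part (1), we conclude that
\[
M\,\ex\Big[\int_0^\infty u^2\,\ell\big(\max_i\Pi_i\big)\,dt\Big]\ge F(\pi),
\]
with equality when $e^*$ is run at any constant intensity. Hence every policy costs at least $F(\pi)$, while $e^*$ at the constant intensity $u$ costs $F(\pi)(\varphi(u)+c)/(Mu^2)$. The infimum is thus $F(\pi)$. Finally, $\chi(\bar p)=\chi(1/2)+2M\Psi(\bar p)$ for $\bar p\le1-\eps$, and
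\[
\chi(\tfrac12)=2M\int_{1/2}^{1-\eps}\frac{dy}{y^2(1-y)}+\frac{2M}\eps\int_{1-\eps}^1\frac{dy}{y^2}=2M\ln\frac{1-\eps}\eps+4M .
\]

\underline{Part (3).} Apply Proposition \ref{prop:core} with $\kappa\equiv M$ and $\chi=2M\Psi$. For a test of finite cost, the local submartingale $F(\Pi(t\wedge\tau))+M\int_0^{t\wedge\tau}u^2dt'$ is bounded above by an integrable random variable. Fatou's lemma gives
\begin{equation}\label{eq:irrev}
\ex\Big[\int_0^\tau(\varphi(u)+c)\,dt\Big]\ \ge\ M\,\ex\Big[\int_0^\tau u^2dt\Big]\ \ge\ F(\pi)-\ex\big[F(\Pi(\tau))\big].
\end{equation}
The error constraint implies $\ex[1-\max_i\Pi_i(\tau)]\le\eps$. The function $x\mapsto\Psi(x\vee\frac12)$ is concave and nonincreasing, and $G\le g_nq$. By Jensen's inequality, $\ex[F(\Pi(\tau))]\le2M\Psi(\eps)+Mg_n\eps$, which gives the lower bound.

Now run $e^*$ at a constant intensity $u$, stop when some $\Pi_i$ reaches $1-\eps$, and choose that hypothesis. The stopping time is finite and the error probability is $\eps$. Since $F(\Pi)$ is bounded until then, the second inequality in \eqref{eq:irrev} is an equality. As $G\ge0$, the cost is at most $\overline C\,(\varphi(u)+c)/(Mu^2)$. Taking the infimum over $u$ completes the proof.
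\end{proof}

\begin{remark}\label{rem:dini}
If \ref{A1} holds and \ref{A2} fails, then $V\equiv\infty$. To see this, drop the fee and run the lower bound argument with $\chi(1-)=0$, where $\kappa=M\wedge m$ on $(0,1-\delta]$ and $\kappa(x)=2M(1-x)$ on $(1-\delta,1)$. The resulting bound tends to infinity as $\delta\downarrow0$.
\end{remark}

\begin{remark}
Inequality \eqref{eq:irrev} shows why revocability matters. An irrevocable decision writes off the amount $MG(\Pi(\tau))$, which measures the uncertainty left among the rejected hypotheses. The observer may profit from distorting the search so as to increase it. When decisions can be revoked, nothing is written off.
\end{remark}

\section{Discussion and Examples}\label{sec:disc}

\subsection{Fixed intensity}

Take $\cu=\{1\}$, $\varphi\equiv0$ and $c=1$, so that $M=1$. For the uniform prior, $G=2(n-2+\ln(n-1))$ in model (S) and $G=8\ln(n/2)$ in model (D). Theorem \ref{thm:main}(2) then gives \eqref{eq:unif}.

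In model (D), the channel has capacity $\mathsf C=1/8$, and the largest divergence rate between two signals is $\mathsf C_1=1/2$. For every prior with $p\le1/2$ and every $\eps\le1/2$, we obtain
\[
\min\ \ex[L_\eps]=\frac{H(\pi)-\ln2}{\mathsf C}+\frac1{\mathsf C_1}\Big(\ln\frac{1-\eps}\eps+2\Big).
\]
The leading terms have the form of Burnashev's asymptotic formula \cite{Bur}. For the last passage time the formula is an identity, and it depends on such a prior only through its entropy. It is also the same for all $r\ge2$.

In model (S), part (3) limits the size of the effect reported in \cite{ERZ}. For every prior with $p\le1-\eps$, the mean first passage time under follow-the-leader exceeds the optimum by at most $4(n-2+\ln(n-1))\,\eps$.

\subsection{Statistical properties}

Suppose that $k>0$ and $p\le b$. Each declaration of the optimal policy is then made at posterior probability $b$. It is wrong with probability $1-b$, and it is never withdrawn with probability $(b-a)/(1-a)$. These numbers depend neither on $n$ nor on the model.

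The explicit value also determines the best attainable \emph{risks} $R_1,\dots,R_n$, where $R_i$ is the expected cost \eqref{eq:cost} given $\theta=i$. In model (D) they obey an analogue of Kraft's inequality for codeword lengths.

\begin{Prop}
Assume all the hypotheses of Theorem \ref{thm:main}(1), including the existence of the minimizers $v(x)$, and put $R_0=f(1/2)$.
\begin{enumerate}
\item[(a)] The least possible value of $\max_iR_i$ is $R_0+2M(n-2+\ln(n-1))$ in model \textup{(S)}, and $R_0+8M\ln(n/2)$ in model \textup{(D)}.
\item[(b)] Let $r_1,\dots,r_n\in[R_0,\infty)$. In model \textup{(D)}, a policy with $R_i\le r_i$ for all $i$ exists if and only if
\[
\sum_{i=1}^n\exp\Big(-\frac{r_i-R_0}{8M}\Big)\le2 .
\]
\end{enumerate}
\end{Prop}

\begin{proof}
The risks of any policy satisfy $\sum_i\pi'_iR_i\ge V(\pi')$ for all $\pi'\in\cs$. For a policy that is optimal at $\pi$, equality holds at $\pi'=\pi$. Since $V$ is differentiable, the risks of that policy are the coefficients of the tangent plane to $V$ at $\pi$. At the uniform prior these coefficients are equal by symmetry, which proves (a).

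In model (D) with $p\le1/2$, the tangent plane gives $R_i=R_0-8M\ln(2\pi_i)$. Put $x_i=\exp(-(r_i-R_0)/(8M))\le1$ and $\Sigma=\sum_ix_i$. If $\Sigma\le2$, choose $\pi\in\cs$ with $x_i\le2\pi_i\le1$ for all $i$. The optimal policy for this prior has $R_i\le r_i$. If $\Sigma>2$, the prior $\pi_i=x_i/\Sigma$ has $p<1/2$, and
\[
\sum_i\pi_ir_i=R_0+8M\big(H(\pi)-\ln\Sigma\big)<V(\pi).
\]
So no policy has $R_i\le r_i$ for all $i$.
\end{proof}

\subsection{Yes/no signals}

Between our two models lies a third, model (Q). Its observation is scalar, and $e_i=\one_{\{i\in S\}}$ for an arbitrary subset $S$ of the hypotheses. We do not solve it exactly for $n\ge4$. However, formula \eqref{eq:GD} determines its value to within less than the price $8M\ln2$ of one bit. Subscripts on $V$ indicate the model.

\begin{Prop}\label{prop:Q}
Assume \ref{A1}, \ref{A2} and $0\le k\le k^*$. For every $n\ge2$ and $\pi\in\cs$,
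\[
V_{\rm D}(\pi)\le V_{\rm Q}(\pi)\le V_{\rm D}(\pi)+\tfrac92M .
\]
For $n\le3$ we have $V_{\rm Q}=V_{\rm S}$.
\end{Prop}

The proof is in Appendix \ref{app:Q}. For three equally likely hypotheses it follows that
\[
V_{\rm Q}-V_{\rm D}=\big(2+2\ln2-8\ln\tfrac32\big)M\approx0.14\,M .
\]
Thus yes/no signals cannot always match the median triangle.

\section{Conclusion}

Within the stated range of parameters, the problem of filtering, control and stopping with $n$ hypotheses and revocable decisions splits into two parts. The costs determine the intensity and the thresholds through a two-hypothesis problem. The choice of signals is independent of the costs, and its contribution to the value is the explicit term $MG$.

Three questions remain open here. First, when $\eps>1/2$ or $k>k^*$, it may pay to maintain a declaration that is more likely false than true, and our verification does not apply. Second, we do not know the exact value of model (Q) for $n\ge4$, or whether a hypothesis with a majority should always be tested alone in that model. Third, it would be useful to characterize the families of signals that admit a function $G$ with the properties in Lemma \ref{lem:G}. Together with an implementable rule, those properties are all that the proof of Theorem \ref{thm:main} uses.

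\begin{appendices}

\section{Proof of Lemma \ref{lem:exist}}\label{app:exist}

\begin{proof}
We first construct a weak solution of \eqref{eq:sde} with $u\equiv1$ and $e=e^*(\Pi)$.

\underline{Design.} The relatively closed sets
\[
\cs_j=\Big\{\pi\in\cs:\ \sum_{i<j}\pi_i\le\tfrac12,\ \sum_{i>j}\pi_i\le\tfrac12\Big\},\qquad j=1,\dots,n,
\]
cover $\cs$. On $\cs_j$, the configuration built with median $j$ is continuous in $\pi$. This follows from the law of cosines, and from the fact that the triangle is flat when $\pi_j=1/2$. Only consecutive sets meet. On $\cs_j\cap\cs_{j+1}$, both constructions give $e_i=e_1$ for $i\le j$ and $e_i=-e_1$ for $i>j$. Hence $e^*$ is continuous on $\cs$. In the coordinates $\ln(\Pi_i/\Pi_n)$, equation \eqref{eq:sde} has bounded continuous coefficients on $\mathbb{R}^{n-1}$. Such an equation has a weak solution by Skorokhod's theorem \cite[Theorem 5.4.22]{KS}.

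\underline{Scanning.} Let $\beta^i(\pi)$ be the vector with entries $\pi_j(\one_{\{j=i\}}-\pi_i)$. For $\lambda\ge2$ put $w_i(\pi)=\pi_i^\lambda/\sum_j\pi_j^\lambda$, and solve
\[
d\Pi=\sum_i\sqrt{w_i(\Pi)}\,\beta^i(\Pi)\,dB_i,\qquad T_i(t)=\int_0^tw_i(\Pi)\,dt',
\]
with independent Brownian motions $B_i$. The coefficients are Lipschitz on the simplex and bounded uniformly in $\lambda$. So the laws of $(\Pi,T)$ are tight as $\lambda\to\infty$. Under any limit point, each $T_i$ is nondecreasing, $\sum_iT_i(t)=t$, and $\Pi$ is a martingale in the filtration of $(\Pi,T)$ with
\[
d\langle\Pi\rangle=\sum_i\beta^i(\Pi)\beta^i(\Pi)^\top dT_i .
\]
In particular $d\langle\Pi_i\rangle\le\Pi_i^2\,dt$, so $\Pi$ stays in $\cs$.

Since $x^\lambda(1-x)\le1/\lambda$ on $[0,1]$, we have $\sum_iw_i(\pi)(p-\pi_i)\le n/\lambda$. In the limit, therefore, $T_i$ grows only while $i$ is a leader. On the set $\{\Pi_i=\Pi_j\}$, with $i\ne j$, we have $d\langle\Pi_i-\Pi_j\rangle=\Pi_i^2\,(dT_i+dT_j)$. By the occupation time formula, this measure does not charge that set. As $\sum_idT_i=dt$, the leader $I(t)$ is unique for almost every $t$, and $d\langle\Pi\rangle=\beta^I(\beta^I)^\top dt$. Then $B=\int|\beta^I|^{-2}\beta^I\cdot d\Pi$ is a Brownian motion, and $d\Pi=\beta^I\,dB$, as required.

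\underline{The policy.} In both models, $\sum_id\langle\Pi_i\rangle\ge\frac14p^2q^2\,dt$ under $e^*$, where $p\ge1/n$ and $q$ are evaluated at $\Pi(t)$. A bounded martingale converges and has finite total quadratic variation. Hence $\Pi$ converges to a vertex, whose index we call $\theta$. Then $\pr(\theta=i\mid\fc(t))=\Pi_i(t)$. Put $X=B+\int_0^\cdot\bar e\,dt$. The measure $\pr(\,\cdot\mid\theta=i)$ has density $\Pi_i(t)/\pi_i$ on $\fc(t)$. By Girsanov's theorem, $X-\int_0^\cdot e_i\,dt$ is a Brownian motion under this measure. Finally, It\^o's rule for $\ln(\Pi_i/\Pi_j)$ gives \eqref{eq:bayes}.
\end{proof}

\section{Proof of Proposition \ref{prop:Q}}\label{app:Q}

\begin{proof}
The generator $\ca^e$ is unchanged by a common shift or reflection of the signals. We may therefore regard the signals of (Q) as $\pm1/2$, and the lower bound argument for (D) gives $V_{\rm Q}\ge V_{\rm D}$. For $n\le3$, each configuration of (Q) is either uninformative or equivalent to probing a single hypothesis, so $V_{\rm Q}=V_{\rm S}$. For $n=2$ all three values agree. Assume now that $n\ge3$.

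Let $Q(\pi)=\sum_i\pi_i^2$, so that $\ca^eQ=\sum_i\pi_i^2(e_i-\bar e)^2\ge0$. For a set $S$, let $\alpha=|\pi(S)-\pi(S^c)|$. We call $S$ a \emph{best split} if it minimizes $\alpha$. Such splits have the small-enough-difference property used in \cite{NJW,YPAW}. Namely, if $S$ is the heavier side, then $\pi_i\ge\alpha$ for all $i\in S$, since otherwise moving $i$ would decrease $\alpha$. If $p\le1/2$ and $\alpha>0$, then $S$ has at least two elements, so $2\alpha\le(1+\alpha)/2$ and $\alpha\le1/3$. Thus, for a best split with $p\le1/2$,
\begin{equation}\label{eq:split}
\ca^eQ\ \ge\ \frac{(1-\alpha)^2}4\sum_{i\in S}\pi_i^2\ \ge\ \frac{(1-\alpha)^2(1+\alpha)}8\,\alpha\ \ge\ \frac29\,\alpha^2 .
\end{equation}
If $p\ge1/2$, the best split isolates the leader.

Fix $\xi>0$ and work at unit intensity. Choose a best split at time zero and at each later review time. A review occurs when $\Pi$ has moved by $\xi$ in $\ell^1$ since the previous review, or when a hypothesis that is not currently isolated reaches probability $1/2$. Reviews of the first kind cannot accumulate, since $\Pi$ is continuous. Two consecutive reviews of the second kind concern different hypotheses. An accumulation of these would produce two coordinates equal to $1/2$, which is impossible in $\cs$ for $n\ge3$. So the policy is well defined, and it isolates the leader whenever $p>1/2$.

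Use the declaration rule of Theorem \ref{thm:main}, and let $\wV_j$ be the functions for model (D). When $p>1/2$ we have $-\ca^e\wV_d=m_d$, as before. When $p\le1/2$ we have $d=0$ and $-\ca^e\wV_0=M(1-\alpha^2)$. In this case,
\[
\alpha^2\le\tfrac92\,\ca^eQ+C_n\xi
\]
for a constant $C_n$ depending only on $n$. Indeed, if no hypothesis had probability above $1/2$ at the last review, this follows from \eqref{eq:split}, because $\alpha^2$ and $\ca^eQ$ are polynomials in $\pi$. Otherwise $\alpha\le\xi$. It follows that, for $C_n\xi<1$,
\[
\wV_{d(t)}(\Pi(t))+\tfrac92M\big(1-Q(\Pi(t))\big)+(1-C_n\xi)\int_0^tm_d(\Pi)\,dt'+kN(t)
\]
is a nonnegative local supermartingale. The left side of \eqref{eq:upper} is therefore at most $(V_{\rm D}(\pi)+\frac92M)/(1-C_n\xi)$ for this policy. Apply the time change from the proof of Theorem \ref{thm:main}(1), and let $\delta$ and $\xi$ tend to zero.
\end{proof}

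\end{appendices}

\begin{thebibliography}{99}\small

\bibitem{Bur} Burnashev, M.~V. (1976). Data transmission over a discrete channel with feedback. Random transmission time. \emph{Probl. Inf. Transm.} \textbf{12}(4).

\bibitem{BZ} Burnashev, M.~V. and Zigangirov, K.~Sh. (1974). An interval estimation problem for controlled observations. \emph{Probl. Inf. Transm.} \textbf{10}(3).

\bibitem{CGG} Campbell, S., Gaitsgori, G. and Groenewald, R. (2025). A sequential testing problem with signal control. arXiv:2509.18209.

\bibitem{Che} Chernoff, H. (1959). Sequential design of experiments. \emph{Ann. Math. Statist.} \textbf{30}.

\bibitem{Chow} Chow, C.~K. (1970). On optimum recognition error and reject tradeoff. \emph{IEEE Trans. Inform. Theory} \textbf{16}.

\bibitem{EK} Ekstr\"om, E. and Karatzas, I. (2022). A sequential estimation problem with control and discretionary stopping. \emph{Probab. Uncertain. Quant. Risk} \textbf{7}.

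\bibitem{ERZ} Ernst, P.~A., Rogers, L.~C.~G. and Zhou, Q. (2020). When is it best to follow the leader? \emph{Stochastic Process. Appl.} \textbf{130}.

\bibitem{HF} Hjort, N.~L. and Fenstad, G. (1992). On the last time and the number of times an estimator is more than $\eps$ from its target value. \emph{Ann. Statist.} \textbf{20}.

\bibitem{Hor} Horstein, M. (1963). Sequential transmission using noiseless feedback. \emph{IEEE Trans. Inform. Theory} \textbf{9}.

\bibitem{KZZ} Kadota, T.~T., Zakai, M. and Ziv, J. (1971). Mutual information of the white Gaussian channel with and without feedback. \emph{IEEE Trans. Inform. Theory} \textbf{17}.

\bibitem{KS} Karatzas, I. and Shreve, S.~E. (1991). \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer.

\bibitem{Kee} Keener, R. (1984). Second order efficiency in the sequential design of experiments. \emph{Ann. Statist.} \textbf{12}.

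\bibitem{LL} Lalley, S.~P. and Lorden, G. (1986). A control problem arising in the sequential design of experiments. \emph{Ann. Probab.} \textbf{14}.

\bibitem{LS} Liptser, R.~S. and Shiryaev, A.~N. (2001). \emph{Statistics of Random Processes I}, 2nd ed. Springer.

\bibitem{Man} Mandelbaum, A. (1987). Continuous multi-armed bandits and multiparameter processes. \emph{Ann. Probab.} \textbf{15}.

\bibitem{NJW} Naghshvar, M., Javidi, T. and Wigger, M. (2015). Extrinsic Jensen--Shannon divergence: applications to variable-length coding. \emph{IEEE Trans. Inform. Theory} \textbf{61}.

\bibitem{PR} Posner, E.~C. and Rumsey, H. (1966). Continuous sequential decision in the presence of a finite number of hypotheses. \emph{IEEE Trans. Inform. Theory} \textbf{12}.

\bibitem{SB} Schalkwijk, J.~P.~M. and Barron, M.~E. (1971). Sequential signaling under a peak power constraint. \emph{IEEE Trans. Inform. Theory} \textbf{17}.

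\bibitem{Shi} Shiryaev, A.~N. (1967). Two problems of sequential analysis. \emph{Cybernetics} \textbf{3}.

\bibitem{Tur} Turin, G.~L. (1965). Signal design for sequential detection systems with feedback. \emph{IEEE Trans. Inform. Theory} \textbf{11}.

\bibitem{YPAW} Yang, H., Pan, M., Antonini, A. and Wesel, R.~D. (2022). Sequential transmission over binary asymmetric channels with feedback. \emph{IEEE Trans. Inform. Theory} \textbf{68}.

\bibitem{Yav} Yavas, R.~C. (2026). A tight second-order converse bound for variable-length feedback codes. arXiv:2609.11368.

\bibitem{Zhi} Zhitlukhin, M. (2021). A sequential test for the drift of a Brownian motion with a possibility to change a decision. In \emph{Recent Developments in Stochastic Methods and Applications}. Springer.

\bibitem{Zig} Zigangirov, K.~Sh. (1966). On a problem in optimal scanning. \emph{Theory Probab. Appl.} \textbf{11}.

\bibitem{Fixed} The Brownian scanning problem over a fixed horizon. Preprint, arXiv:2612.07553.

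\bibitem{Yes} Yes, follow the leader! On optimal Gaussian scanning. Preprint, arXiv:2612.45534.

\end{thebibliography}

\end{document}
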